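# Replacement Validity Equals Exact Recovery for Convex Surrogates of Rank, with a Quaternionic Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate of rank is valid when its minimizers under linear constraints also minimize rank. This appears to ask much less than exact recovery, because the rank minimization problem may have many solutions. We prove that the two requirements essentially coincide. Discard the row and column directions that the measurements do not see, and suppose that an even, coercive, convex surrogate is valid for all data having a solution of rank at most $k$. Then it recovers *every* matrix of rank at most $k$ exactly, unless all data have a solution of rank at most one, or the measurements are eight linear functionals of a $3\times4$ or $4\times3$ matrix. The same holds for every odd continuous decoder. The last exception does occur. We construct from the quaternions an operator for which nuclear norm minimizes rank for all data, although no matrix of rank two is determined by its measurements. For nuclear norm we obtain, for every $k$, the complete list of operators for which the replacement is valid.

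## 1 Introduction

Low rank matrices are a standard model for structured data, and many tasks in learning and signal processing take the form

$$\min_Z\ \operatorname{rank}(Z),\quad\text{s.t.}\quad \mathcal A(Z)=b, \tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ is linear. Since (1) is NP-hard in general [2], one usually minimizes a surrogate instead. The most common choice is nuclear norm:

$$\min_Z\ \|Z\|_*,\quad\text{s.t.}\quad \mathcal A(Z)=b. \tag{2}$$

Zhang, Lin and Zhang [1] separated two questions about this practice. The *replacement validity problem* asks whether the solutions of (2) solve (1). The *exact recovery problem* asks whether (2) returns the matrix that generated the data. We study both uniformly over the data, as restricted isometry and null space guarantees do. Let $\rho(b)$ be the optimal value of (1), and let $F(b)$ be the set of feasible matrices returned by some method.

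**Definition 1 (Validity).** $F$ is *$k$-valid* if, whenever $\rho(b)\le k$, every matrix in $F(b)$ has rank $\rho(b)$.

**Definition 2 (Exactness).** $F$ is *$k$-exact* if $F(\mathcal A(Z))=\{Z\}$ for every $Z$ of rank at most $k$.

Exactness implies validity. Exactness also requires $\mathcal A$ to be injective on matrices of rank at most $k$, while validity has no visible requirement of this kind. One may therefore hope that nuclear norm, or a better surrogate designed for $\mathcal A$, continues to minimize rank after recovery has become impossible.

Exact recovery is well understood. The null space property characterizes when (2) is $k$-exact [3,4], uniqueness for a single instance is characterized in [9], and convex regularizers are compared by their recovery guarantees in [10]. Knowledge of validity beyond recovery consists of examples. Nuclear norm is valid for low rank representation (LRR) [5], and more generally for constraints $AZB=C$ [6]. The trace is valid for a class of semidefinite inequalities [7]. Nuclear norm is not valid for latent low rank representation (LatLRR) [1], and further warnings appear in [8]. For sparse vectors, a similar distinction between two kinds of equivalence is drawn in [11]. To our knowledge, the operators for which a surrogate of rank is valid have not been characterized, even for nuclear norm and $k=1$.

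Our contributions are as follows.

1. We prove that $k$-validity forces $k$-exactness for every even coercive convex surrogate and every odd continuous decoder, apart from a degenerate rank one case and a single format. No genericity, incoherence or restricted isometry is assumed.
2. We classify the operators for which nuclear norm is $k$-valid. In particular, we find all constraints for which it is valid for every right-hand side.
3. We show that the exceptional format, eight measurements of a $3\times4$ matrix, contains an open set of operators for which nuclear norm is always valid.

Our proofs are topological. Characteristic classes have been applied to bilinear maps since Stiefel and Hopf (see [12]), and topological and algebraic obstructions to *injective* measurements appear in [15,16]. Here we obstruct the *selection* of minimum rank solutions when the measurements are not injective.

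## 2 Rank Minimization and Its Surrogates

We first fix notation, and then describe the methods that our results cover.

### 2.1 Summary of Main Notations

All matrices are real. The singular values of $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$. We write $\|Z\|_*$ for their sum, $\|Z\|_2=\sigma_1(Z)$, and $\langle Y,Z\rangle=\operatorname{trace}(Y^TZ)$. The operator $\mathcal A$ is onto and $d\ge1$. Its null space is $K$, so $K^\perp$ is the range of the adjoint $\mathcal A^*$. Always $1\le k\le\min(m,n)$. We call the format *exceptional* if $\{m,n\}=\{3,4\}$ and $d=8$.

The unit sphere of $\mathbb R^d$ is $S^{d-1}$, and $\mathbb P^{d-1}=S^{d-1}/\pm$. Cohomology $H^*$ is Čech cohomology with coefficients in $\mathbb F_2$. On manifolds and semialgebraic sets it agrees with singular cohomology.

### 2.2 Solvers and Reduced Operators

A *solver* assigns to each $b\in\mathbb R^d$ a nonempty convex set $F(b)\subset\mathcal A^{-1}(b)$, with the following continuity property: if $b_i\to b$ and $X_i\in F(b_i)$, then a subsequence of $X_i$ converges to an element of $F(b)$. The solver is *symmetric* if $F(-b)=-F(b)$.

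Every continuous map from data to feasible matrices is a solver. So is

$$F(b)=\operatorname{argmin}\{f(Z):\mathcal A(Z)=b\}$$

for every coercive convex $f:\mathbb R^{m\times n}\to\mathbb R$. Indeed, for $X\in F(b)$ we have $f(X_i)\le f(X+\mathcal A^\dagger(b_i-b))\to f(X)$, which gives the continuity property. The same argument covers continuous coercive nonconvex surrogates whose minimizers are unique. If $f$ is even, the solver is symmetric. The surrogate may depend on $\mathcal A$ and need not be unitarily invariant. We write $F_*$ for the solver (2).

We call $\mathcal A$ *reduced* if there is no $u\ne0$ with $\mathcal A(uv^T)=0$ for all $v$, and no $v\ne0$ with $\mathcal A(uv^T)=0$ for all $u$.

This is only a normalization. Let the columns of $P$ and $Q$ be orthonormal bases of the spans of all columns and of all rows, respectively, of the matrices in $K^\perp$. Then $\mathcal A(Z)=\mathcal A_0(P^TZQ)$, where $\mathcal A_0(C)=\mathcal A(PCQ^T)$ is reduced and has the same function $\rho$. A symmetric $k$-valid solver $F$ for $\mathcal A$ gives the symmetric $k$-valid solver $P^TFQ$ for $\mathcal A_0$. By Lemma 4 below, the solutions of (2) for the two operators correspond under $C\mapsto PCQ^T$.

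## 3 Analysis on Replacement Validity

Our main result applies to all solvers at once.

**Theorem 1.** *Let $\mathcal A$ be reduced and let $F$ be a symmetric $k$-valid solver. Then at least one of the following holds:*

1. *$F$ is $k$-exact;*
2. *$d\le\max(m,n)$, and $\rho(b)\le1$ for every $b$;*
3. *the format is exceptional, and $F$ is $1$-exact.*

*If $\mathcal A$ is injective on matrices of rank at most one, then 1 or 3 holds even without the symmetry assumption.*

Thus, if $d>\max(m,n)$ and the format is not exceptional, a single nonzero matrix of rank at most $2k$ in $K$ makes every even coercive convex surrogate fail to minimize rank for some $b$ with $\rho(b)\le k$.

For nuclear norm the three alternatives become a necessary and sufficient condition.

**Theorem 2.** *Let $\mathcal A$ be reduced. Then $F_*$ is $k$-valid if and only if at least one of the following holds:*

- *(a) $\sum_{i\le k}\sigma_i(N)<\sum_{i>k}\sigma_i(N)$ for every nonzero $N\in K$;*
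- *(b) the largest singular value of every nonzero $Y\in K^\perp$ is simple;*
- *(c) the format is exceptional, and $\sigma_1(N)<\sigma_2(N)+\sigma_3(N)$ for every nonzero $N\in K$.*

*In particular, $F_*$ is valid for every $b$ if and only if $K=0$, or (b) holds, or (c) holds.*

Before reduction, the case $K=0$ consists of the constraints equivalent to $AZB=C$, which include LRR. In case (b), all solutions of (2) have rank at most one. The next proposition shows that case (c) is not empty.

**Proposition 1.** *Regard the rows of $Z\in\mathbb R^{3\times4}$ as quaternions $z_1,z_2,z_3$, and let*

$$\mathcal A(Z)=(\mathbf i z_1-\mathbf j z_2,\ \ \mathbf j z_2-\mathbf k z_3)\in\mathbb R^8. \tag{3}$$

*For this operator and all sufficiently close ones, $F_*$ is valid for every $b$. However, (1) has infinitely many solutions whenever $\rho(b)=2$, which holds for almost every $b$.*

The format was suggested to us by the isoparametric hypersurfaces of $S^7$ with six principal curvatures [18]. The proof does not use that theory.

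In the counterexample of [1], the solution of the nuclear norm problem is not unique, and some of its solutions do minimize rank. Our last result explains the role of this non-uniqueness.

**Proposition 2.** *(i) If all solutions of (2) for a given $b$ have the same rank, then the solution is unique. (ii) For almost every $\mathcal A$, the solution of (2) is unique for every $b$.*

LatLRR is an instance of (1) in a matrix constrained to be block diagonal. By (i), its non-uniqueness alone forces invalidity. By (ii), a typical operator outside the list in Theorem 2 fails in a stronger sense: for some $b$ with $\rho(b)\le k$, problems (1) and (2) have no common solution.

**Remark 1.** Symmetry cannot be removed from the first part of Theorem 1. Let $\mathcal A(Z)=(Z+Z^T)/2$ on $2\times2$ matrices. The continuous map

$$C\mapsto C+\sqrt{\max(0,-\det C)}\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$

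solves (1) for every symmetric $C$, but none of the three alternatives holds.

## 4 Proofs

We use Stiefel–Whitney and Pontryagin classes [12], as well as triangulations, stratifications and dimension counts for semialgebraic sets [14]. We also use two standard facts.

**(VB)** *(Vietoris–Begle theorem [13].)* A proper continuous surjection between locally compact metric spaces, whose fibers are homeomorphic to compact convex sets, induces an isomorphism on $H^*$.

**(TG)** Let $G$ be a closed semialgebraic subset of codimension at least $3$ in a smooth semialgebraic manifold, and let $O$ be an open subset of the manifold. Restriction from $O$ to $O\setminus G$ is bijective on $H^1$ and injective on $H^2$. A class in $H^2(O\setminus G)$ extends to $O$ if it vanishes on the small $2$-spheres linking the strata of $G$ of codimension $3$.

To obtain (TG), remove the strata in order of increasing dimension. For a closed submanifold $T$ of codimension $c$, apply the Thom–Gysin sequence

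$$H^{i-c}(T)\to H^i(O)\to H^i(O\setminus T)\to H^{i+1-c}(T).$$

### 4.1 Proof of Theorem 1

We first treat rank one, and then pass to higher ranks. Note that if a $k$-valid solver exists, then $\{b:\rho(b)\le j\}$ is closed for every $j\le k$, by the continuity property.

The first lemma is in the spirit of the inversion theorem for the Fourier–Sato transform [17]. We give a direct proof.

**Lemma 1.** *Let $\Sigma\subset S^{d-1}$ be compact and semialgebraic. Suppose that for every $y\in S^{d-1}$ the set $\Sigma_y=\{b\in\Sigma:\langle y,b\rangle>0\}$ has the mod $2$ homology of a point. Then $\Sigma=S^{d-1}$.*

*Proof.* The case $d=1$ is clear, so let $d\ge2$. Put $\Sigma_y(\epsilon)=\{b\in\Sigma:\langle y,b\rangle\ge\epsilon\}$.

For each $\epsilon>0$ there is $\delta\in(0,\epsilon/6)$ such that, for all $y$, the inclusion $\Sigma_y(\epsilon)\subset\Sigma_y(2\delta)$ is zero on reduced homology. Indeed, for one fixed $y$, the reduced homology of $\Sigma_y(\epsilon/2)$ is finitely generated, so it dies in $\Sigma_y(3\delta)$ for small $\delta$. For $\|y'-y\|<\delta$ we have

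$$\Sigma_{y'}(\epsilon)\subset\Sigma_y(\epsilon/2)\subset\Sigma_y(3\delta)\subset\Sigma_{y'}(2\delta).$$

Compactness then gives a uniform $\delta=\delta(\epsilon)$.

Choose $\epsilon_0\in(0,1)$ such that all $\Sigma_y(2\epsilon_0)$ are nonempty, and set $\epsilon_{i+1}=\delta(\epsilon_i)$. Triangulate $S^{d-1}$ with simplices of diameter less than $\epsilon_{d-1}$, and pick a vertex $y_\tau$ of each simplex $\tau$.

We construct a chain map $\phi$ that sends each $i$-simplex $\tau$ to a singular chain in $\Sigma_{y_\tau}(2\epsilon_i)$. Send each vertex to any point of its prescribed set. For an $(i+1)$-simplex $\tau$, the reduced cycle $\phi(\partial\tau)$ lies in $\Sigma_{y_\tau}(\epsilon_i)$. It therefore bounds a chain in $\Sigma_{y_\tau}(2\epsilon_{i+1})$, which we take as $\phi(\tau)$.

Both $\tau$ and $\phi(\tau)$ lie in the union of the open hemispheres centered at the vertices of $\tau$. This union increases with $\tau$, and it is contractible because it is geodesically star-shaped about $y_\tau$. By the acyclic carrier theorem, $\phi$ is chain homotopic in $S^{d-1}$ to the inclusion of simplicial chains. So the fundamental class of $S^{d-1}$ is represented by a cycle in $\Sigma$, which forces $\Sigma=S^{d-1}$. $\Box$

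**Proposition 3.** *Let $\mathcal A$ be reduced and have a symmetric $1$-valid solver $F$. Then either alternative 2 of Theorem 1 holds, or $\mathcal A$ is injective on matrices of rank at most one.*

*Proof.* Write $B(u,v)=\mathcal A(uv^T)$. The image of $B$ is the closed cone $D=\{b:\rho(b)\le1\}$. Put $\Sigma=D\cap S^{d-1}$ and $\mathbb PD=\Sigma/\pm$. The rank one matrices up to scale form

$$\mathcal P=\mathbb P^{m-1}\times\mathbb P^{n-1},\qquad H^*(\mathcal P)=\mathbb F_2[a,a']/(a^m,a'^n).$$

Away from its zeros, $B$ induces a map $\bar B$ from $\mathcal P$ to $\mathbb PD$. If $h$ is the first Stiefel–Whitney class of the tautological line bundle on $\mathbb PD$, then $\bar B^*h=a+a'$.

By validity and symmetry, $M=F(\Sigma)/\pm$ is a compact subset of $\mathcal P$, and the fiber of $\bar B:M\to\mathbb PD$ over $[b]$ is a copy of $F(b)$. By (VB), there are unique classes $\alpha,\alpha'\in H^1(\mathbb PD)$ that pull back to $a|_M$ and $a'|_M$. They satisfy

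$$\alpha+\alpha'=h,\qquad \alpha^m=\alpha'^n=0.$$

Suppose $D=\mathbb R^d$. If $d\ge2$, one of $\alpha,\alpha'$ equals $h$. Since $h^{d-1}\ne0$, we get $d\le\max(m,n)$. This bound is trivial for $d=1$, so alternative 2 holds. From now on, assume $D\ne\mathbb R^d$.

*Step 1: a loop on which $\alpha$ is nonzero.* Let $y\in S^{d-1}$, $Y=\mathcal A^*(y)$ and $r=\operatorname{rank}(Y)\ge1$. Consider

$$\Omega=\{([u],[v])\in\mathcal P:u^TYv\ne0\}.$$

This is a bundle of affine spaces over $\{[u]:Y^Tu\ne0\}$, which deformation retracts onto $\mathbb P^{r-1}$. Hence $H^*(\Omega)=\mathbb F_2[a]/(a^r)$. Identify $\Sigma_y$ with an open subset of $\mathbb PD$. By (VB), the composite

$$H^*(\Sigma_y)\xrightarrow{\ \bar B^*\ }H^*(\Omega)\longrightarrow H^*(M\cap\Omega) \tag{4}$$

is bijective. The second map is therefore onto, so the algebra $H^*(\Sigma_y)$ is generated by $\alpha$.

By Lemma 1 we can fix $y$ with $\alpha|_{\Sigma_y}\ne0$. The first map in (4) is injective, so $r\ge2$ and $\bar B^*\alpha=a$ on $\Omega$. Choose $U\in\mathbb R^{m\times2}$ and $V\in\mathbb R^{n\times2}$ with $U^TYV=I$. The loop $[x]\mapsto([Ux],[Vx])$, for $[x]\in\mathbb P^1$, lies in $\Omega$, and $a$ has value $1$ on it. Thus $\alpha$ has value $1$ on the loop

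$$\lambda:[x]\mapsto[B(Ux,Vx)].$$

*Step 2: $B(Ux,Vz)\ne0$ for all nonzero $x,z\in\mathbb R^2$.* Suppose $B(Ux,Vz)=0$. We have

$$\det(C+txz^T)=\det C+t\,z^T\operatorname{adj}(C)x.$$

So for a dense set of $2\times2$ matrices $C$, some $C+txz^T$ is singular. Since $D$ is closed, it contains the subspace $L=\{\mathcal A(UCV^T):C\in\mathbb R^{2\times2}\}$. The loop $\lambda$ then lifts to a loop in the convex set $\{b\in L:\langle y,b\rangle=1\}\subset D\setminus\{0\}$. Hence $\lambda$ is contractible, contrary to Step 1.

*Step 3: two types of subspaces.* For a linear subspace $L\subset D$ of dimension at least $2$, define its *type* to be the value of $\alpha$ on any projective line in $L$. The type does not change if $L$ moves continuously in $D$, or is replaced by a subspace of dimension at least $2$. Put

$$L_u=B(u,\mathbb R^n),\qquad L^v=B(\mathbb R^m,v).$$

By Step 2, $L_{Ux}$ and $L^{Vx}$ have dimension at least $2$ for every $x\ne0$. The diagonal of $\mathbb P^1\times\mathbb P^1$ is homologous to the sum of the two coordinate circles. So by Step 1 these two subspaces have different types.

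We claim that all $L_u$ of dimension at least $2$ have the same type. Fix $u_1$ for which $p=\dim L_{u_1}$ is maximal, and choose $v_1,\dots,v_p$ such that the $B(u_1,v_i)$ are independent. Given $u_0$, put $u_t=(1-t)u_0+tu_1$. Divide the polynomial vector

$$B(u_t,v_1)\wedge\dots\wedge B(u_t,v_p)$$

by the greatest common divisor of its coordinates. The result defines a continuous path $\Lambda_t$ of $p$-dimensional subspaces, with $\Lambda_t=L_{u_t}$ for all but finitely many $t$. By continuity and closedness, $L_{u_t}\subset\Lambda_t\subset D$ for all $t$. This proves the claim.

The same argument applies to the $L^v$. We call the two resulting types the *row type* (for $L_u$) and the *column type* (for $L^v$). As shown above, they differ.

*Step 4: $B$ has no zeros on $\mathcal P$.* Suppose $B(u_0,v_0)=0$ with $u_0,v_0\ne0$. Letting $t\to0$ in $B(u_0+tu,v_0+tv)/t$ gives

$$L_{u_0}+L^{v_0}\subset D. \tag{5}$$

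Assume first that $\dim L^{v_0}\ge2$, so that the subspace (5) has column type. As $\mathcal A$ is reduced, there is $v$ with $c=B(u_0,v)\ne0$. Choose $u$ with $c'=B(u,v_0)\notin\mathbb Rc$. For small $t\ne0$, the plane

$$\Pi_t=\operatorname{span}\{c',\ c+tB(u,v)\}$$

lies in $L_{u_0+tu}$. Hence $\Pi_0$ has row type. But $\Pi_0$ lies in the subspace (5), a contradiction.

Interchanging rows and columns shows that $\dim L_{u_0}\ge2$ is also impossible. So $\dim L_{u_0}\le1$, and $B(u_0,Vx)=0$ for some $x\ne0$. Since $\dim L^{Vx}\ge2$, this is a zero of the kind already excluded.

*Step 5: conclusion.* Now $\bar B$ is defined on all of $\mathcal P$. By Step 1, $\bar B^*\alpha$ is $a$ or $a'$. Since also $\bar B^*h=a+a'$, the map $\bar B^*:H^*(\mathbb PD)\to H^*(\mathcal P)$ is onto. Its composite with restriction to $M$ is bijective, so $H^*(\mathcal P)\to H^*(M)$ is injective. The top class of $\mathcal P$ vanishes on the complement of any point. Hence $M=\mathcal P$.

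Thus every rank one $Z$ with $\|\mathcal A(Z)\|=1$ belongs to $F(\mathcal A(Z))$. If two distinct such matrices had the same image, their midpoint would have rank one, by convexity and validity. They would then share a row space or a column space, so their difference would be a rank one element of $K$. This contradicts Step 4. By scaling, and by Step 4 again, $\mathcal A$ is injective on matrices of rank at most one. $\Box$

We next consider higher ranks. We need two dimension estimates.

**Lemma 2.** *If $n\ge1$ and a subspace $K'\subset\mathbb R^{4\times n}$ contains no nonzero matrix of rank at most $2$, then $\dim K'\le2n-2$.*

*Proof.* Let $\gamma$ be the tautological bundle over the Grassmannian of oriented planes in $\mathbb R^4$. This Grassmannian is a complex quadric surface, and the Euler class $e(\gamma)$ is its hyperplane class up to sign. So $p_1(\gamma)=e(\gamma)^2$ is nonzero in rational cohomology.

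The matrices with columns in a given plane inject into $\mathbb R^{4\times n}/K'$. Hence $\gamma^{\oplus n}$ embeds in a trivial bundle of rank $4n-\dim K'$. If $\dim K'\ge2n-1$, its complement has rank at most one, and so has $p_1=0$. Then $np_1(\gamma)=0$ rationally, a contradiction. $\Box$

For the next two statements, assume that $K\ne0$ and that the least rank $\mu$ of a nonzero element of $K$ is at least $3$. Define $s\ge1$ by $\mu\in\{2s+1,2s+2\}$. Let $R$ be the manifold of $m\times n$ matrices of rank exactly $s+1$, and let

$$G=\{Z\in R:\rho(\mathcal A(Z))\le s\}.$$

**Lemma 3.** *If $\mu=2s+2$, then $G$ is empty. If $\mu=2s+1$ and the format is not exceptional, then $G$ has codimension at least $3$ in $R$.*

*Proof.* If $Z\in G$, then $N=Z-X$ is a nonzero element of $K$ for some $X$ of rank at most $s$. This forces $\operatorname{rank}(N)=\mu=2s+1$ and $\operatorname{rank}(X)=s$, which proves the first claim.

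Write $N=UV^T$, where $U$ and $V$ have $\mu$ columns. Since the ranks of $Z$ and $X$ add up to that of $N$, we have $Z=UCV^T$ with $\operatorname{rank}(C)+\operatorname{rank}(I-C)=\mu$. So $C$ is idempotent, as in the analysis of LatLRR in [1]. The idempotents of size $\mu$ and rank $s+1$ form a manifold of dimension $2s(s+1)$.

By transposing, assume $m\le n$. For a subspace $E\subset\mathbb R^m$, let $K_E$ consist of the elements of $K$ with columns in $E$. If $\dim E=\mu$ and $0\ne x\in E$, then $N\mapsto x^TN$ is injective on $K_E$. Thus $\dim K_E\le n$.

Let $\Gamma_j$ be the set of $\mu$-dimensional $E$ with $\dim K_E=n-j$. When it is nonempty, let $c_j$ be its codimension in the Grassmannian. Counting the choices of $E$, $N$ and $C$ gives

$$\dim G\le\max_j\big[\mu(m-\mu)-c_j+n-j+2s(s+1)\big].$$

Since $\dim R=(s+1)(m+n-s-1)$, we obtain

$$\operatorname{codim}G\ \ge\ s^2+s(n-m)+\min_j\,(j+c_j).$$

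Suppose that $\operatorname{codim}G\le2$. Then $s=1$, $\mu=3$, and for some $j$,

$$n-m+j+c_j\le1. \tag{6}$$

Let $m=3$, so that $\dim K=n-j$. If $n=3$, then (6) gives $\dim K\ge2$. This is impossible, because the determinant has odd degree and so has a nonzero root in every plane. Otherwise $n=4$ and $j=0$, which is the exceptional format.

Now let $m\ge4$. Among all pairs $E\subset T$ of subspaces of dimensions $3$ and $4$, those with $E\in\Gamma_j$ have codimension $c_j\le1-j$. So for some $T$, the hyperplanes of $T$ belonging to $\Gamma_j$ form a set of codimension at most $1-j$ in $\mathbb P^3$. For two distinct such hyperplanes we have $K_E\cap K_{E'}=0$. By Lemma 2,

$$2(n-j)\le\dim K_T\le2n-2.$$

Therefore $j=1$ and $\dim K_T=2n-2$. Moreover, $T\cap x^\perp\in\Gamma_1$ for all $x$ in some open ball of $T\setminus\{0\}$.

For $x$ in this ball, $W_x=\{x^TN:N\in K_T\}$ has dimension $n-1$. If $x,x'$ are independent vectors in the ball, the map $N\mapsto(x^TN,x'^TN)$ from $K_T$ to $W_x\times W_{x'}$ is injective, and hence onto. It follows that

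$$W_{(x+x')/2}=W_x+W_{x'},$$

which forces $W_x=W_{x'}$. So all rows of all matrices in $K_T$ lie in one hyperplane of $\mathbb R^n$. Lemma 2, with $n-1$ in place of $n$, gives $\dim K_T\le2n-4$, a contradiction. $\Box$

The following proposition does not require symmetry.

**Proposition 4.** *If the format is not exceptional, then no solver is $(s+1)$-valid.*

*Proof.* Suppose that $F$ is $(s+1)$-valid. Then $G$ is closed in $R$.

*Step 1: characteristic classes of the solver.* Consider

$$\widetilde R=\{(Z,X):Z\in R,\ X\in F(\mathcal A(Z))\}.$$

Its projection to $R$ is proper and has convex fibers. By (VB), we identify cohomology classes on $\widetilde R$ and on $R$. We do the same over open subsets of $R$, and after pulling back to a compact manifold.

Over $R\setminus G$ the matrices $X$ have rank $s+1$, so their column spaces form a vector bundle $\mathcal C$. Let $w_1,w_2\in H^*(R\setminus G)$ be its first two Stiefel–Whitney classes.

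Let $O$ be the set of $Z\in R$ such that $\sigma_s(X)>\sigma_{s+1}(X)$ for all $X\in F(\mathcal A(Z))$. It is open by properness. It contains $G$, because over $G$ all $X$ have rank exactly $s$. Over $O$, the first $s$ left singular vectors of $X$ span a vector bundle $\mathcal G$. Let $g_1,g_2\in H^*(O)$ be its first two Stiefel–Whitney classes.

Over $O\setminus G$, the bundle $\mathcal C$ is the sum of $\mathcal G$ and a line bundle. The Whitney formula gives

$$w_2=g_2+g_1(w_1+g_1). \tag{7}$$

A small $2$-sphere linking a codimension $3$ stratum of $G$ bounds a ball in $O$. So $g_1$ and $g_2$ vanish on it, and by (7) so does $w_2$. By Lemma 3 and (TG), the classes $w_1,w_2$ extend uniquely to $R$, and (7) holds on all of $O$.

*Step 2: decompositions of a null matrix.* Take $N=UV^T\in K$ of rank $\mu$, where $U$ and $V$ have $\mu$ columns. Let $\Phi$ be the manifold of ordered triples $(\ell_1,\ell_2,\ell_3)$ of orthogonal lines in $\mathbb R^3\subset\mathbb R^\mu$. For $i>3$, let $\ell_i$ be the $i$th coordinate axis. Let $P_i$ be the orthogonal projection onto $\ell_i$, and put

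$$Z_J=\sum_{i\in J}UP_iV^T,\qquad J\subset\{1,\dots,\mu\}.$$

Each $Z_J$ is a continuous function on $\Phi$ with values of rank $|J|$, and $\mathcal A(Z_J)=\mathcal A(-Z_{J^c})$. If $|J|=s$, then validity and $\mu>2s$ give

$$F(\mathcal A(\pm Z_J))=\{\pm Z_J\}. \tag{8}$$

Let $a_i\in H^1(\Phi)$ be the first Stiefel–Whitney class of $\ell_i$, so that $a_i=0$ for $i>3$. The first two classes of the column bundle of $Z_J$ are the elementary symmetric functions $e_1(J),e_2(J)$ of the $a_i$ with $i\in J$.

Fix $I$ with $|I|=s+1$, and let $\omega_i$ be the pullback of $w_i$ under $Z_I:\Phi\to R$. We claim that

$$\omega_2=e_2(J)+e_1(J)\big(\omega_1+e_1(J)\big) \tag{9}$$

whenever $|J|=s$ and either $J\subset I$ or $J\cap I=\emptyset$. There are three cases.

- Suppose $J\subset I$. The map $Z_I$ is homotopic in $R$ to $Z_J+\epsilon Z_{I\setminus J}$ for any $\epsilon>0$. By (8), compactness and the continuity property, the outputs of $F$ along the latter map tend uniformly to $Z_J$ as $\epsilon\to0$. For small $\epsilon$ this map therefore lands in $O$, and orthogonal projection identifies the pullback of $\mathcal G$ with the column bundle of $Z_J$. Now (7) gives (9).
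- Suppose $J\cap I=\emptyset$ and $\mu=2s+1$. Then $J=I^c$ and $F(\mathcal A(Z_I))=\{-Z_J\}$. So $Z_I$ itself lands in $O$, and (7) again gives (9).
- Suppose $J\cap I=\emptyset$ and $\mu=2s+2$. Then $G$ is empty. The maps $Z_I$ and $-Z_{I^c}$ give the same data, so they pull $\mathcal C$ back to the same bundle. The argument of the first case applies to $-Z_{I^c}$.

*Step 3: the contradiction.* By Borel's theorem [20], $H^*(\Phi)$ is $\mathbb F_2[a_1,a_2,a_3]$ modulo the elementary symmetric functions. Thus $a_3=a_1+a_2$, the classes $a_1,a_2$ are independent, and their only quadratic relation is

$$a_1^2+a_1a_2+a_2^2=0.$$

This polynomial is irreducible over $\mathbb F_2$. Hence a product of two nonzero classes of degree one is nonzero.

If $s=1$, take $I=\{1,2\}$. Then (9) gives $\omega_2=a_i(\omega_1+a_i)$ for $i=1,2,3$. Adding these three equations gives $\omega_2=0$. Hence $\omega_1=a_1$ and $\omega_1=a_2$, a contradiction.

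If $s\ge2$, choose disjoint sets $I,J'$ of sizes $s+1$ and $s$, with $1\in I$ and $2,3\in J'$. Choose $J\subset I$ of size $s$ with $1\in J$. Then

$$e_1(J)=e_1(J')=a_1,\qquad e_2(J)=0,\qquad e_2(J')=a_2a_3\ne0.$$

So (9) cannot hold for both $J$ and $J'$. $\Box$

We can now prove Theorem 1.

*Proof.* By Proposition 3, either alternative 2 holds or $\mathcal A$ is injective on matrices of rank at most one. Assume the latter. The rest of the argument does not use symmetry.

Validity makes $F$ $1$-exact, and $K$ has no nonzero element of rank at most $2$. If $K$ has no nonzero element of rank at most $2k$, then each $Z$ of rank at most $k$ is the unique solution of (1) for its own data. So $F$ is $k$-exact. Otherwise $3\le\mu\le2k$, and hence $s+1\le k$. By Proposition 4, the format is exceptional. $\Box$

### 4.2 Proof of Theorem 2

We begin with two known results. The first is the standard description of the minimizers by a dual certificate (see, e.g., [2,9]).

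**Lemma 4.** *For $Y\in K^\perp$ with $\|Y\|_2=1$, let the columns of $V$ be an orthonormal basis of the right singular space of $Y$ for the singular value $1$. Put $U=YV$ and*

$$\mathcal F_Y=\{UCV^T:\ C\text{ symmetric positive semidefinite}\}.$$

*Every $Z\in\mathcal F_Y$ belongs to $F_*(\mathcal A(Z))$. Conversely, for each $b\ne0$ there is such a $Y$ with $F_*(b)=\mathcal F_Y\cap\mathcal A^{-1}(b)$.*

*Proof.* If $Z=\sum_i\sigma_iu_iv_i^T$ is a skinny SVD, then $\langle Y,Z\rangle=\sum_i\sigma_iu_i^TYv_i\le\|Z\|_*$. Equality holds exactly when $Yv_i=u_i$ for all $i$, that is, when $Z\in\mathcal F_Y$. The function $\langle Y,\cdot\rangle$ is constant on each feasible set. By duality, for some $Y$ this constant is the optimal value of (2). $\Box$

The second is the null space property [4, Lemma 6]. The proof given there applies unchanged to rectangular matrices.

**Lemma 5.** *$F_*$ is $k$-exact if and only if condition (a) of Theorem 2 holds.*

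The next lemma is what makes the exceptional format work.

**Lemma 6.** *Let $K\subset\mathbb R^{3\times4}$ have dimension $4$, and suppose that $2\sigma_1(N)<\|N\|_*$ for all nonzero $N\in K$. Then $K^\perp$ contains no matrix with orthonormal rows.*

*Proof.* Suppose that $Y\in K^\perp$ has orthonormal rows. Identify $\mathbb R^4$ isometrically with the quaternions so that these rows are $\mathbf i,\mathbf j,\mathbf k$.

Every $N$ in the unit sphere $S^3$ of $K$ has rank $3$, by the hypothesis. So $Q_N=(NN^T)^{-1/2}N$ has orthonormal rows. There is a unique $\phi_N\in SO(4)$ taking $\mathbf i,\mathbf j,\mathbf k$ to the rows of $Q_N$. It depends continuously on $N$, and $\phi_{-N}=-\phi_N$.

Pairs of unit quaternions doubly cover $SO(4)$, and $S^3$ is simply connected. Hence

$$\phi_N(z)=p(N)\,z\,q(N)$$

with continuous unit quaternions $p,q$. Moreover, $(p(-N),q(-N))=\pm(-p(N),q(N))$. So $N\mapsto p(N)\overline{q(N)}$ is an odd map from $S^3$ to $S^3$. By the Borsuk–Ulam theorem it is onto. Fix $N$ with $p(N)=q(N)=p$.

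For an imaginary quaternion $z$,

$$pzp=-p\bar zp=z-2\langle z,p\rangle p.$$

Regarding $p$ as a column vector, we get $Q_N=Y(I-2pp^T)$, and so $Y=Q_N(I-2pp^T)$. Therefore

$$\langle Y,N\rangle=\|N\|_*-2\langle Q_Np,Np\rangle\ge\|N\|_*-2\sigma_1(N)>0.$$

This contradicts $Y\in K^\perp$. $\Box$

We can now prove Theorem 2.

*Proof.* First we prove sufficiency. Under (a), $F_*$ is $k$-exact by Lemma 5, and hence $k$-valid. Under (b), Lemma 4 shows that all minimizers for $b\ne0$ have rank one.

Under (c), we may assume $(m,n)=(3,4)$. By Lemma 5, $F_*$ is $1$-exact, so it is valid when $\rho(b)\le1$. By Lemma 6, the largest singular value of a nonzero $Y\in K^\perp$ has multiplicity at most two. By Lemma 4, all minimizers have rank at most two. So $F_*$ is also valid when $\rho(b)\ge2$.

Next we prove necessity, by applying Theorem 1 to $F_*$. By Lemma 5, alternative 1 gives (a) and alternative 3 gives (c). Under alternative 2, validity says that all minimizers have rank at most one. If a nonzero $Y\in K^\perp$ had a repeated largest singular value, Lemma 4 would give a minimizer of rank two. So (b) holds.

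Finally, for $k=\min(m,n)$, condition (a) says that $K=0$. $\Box$

### 4.3 Proof of Proposition 1

*Proof.* The null space of (3) consists of the matrices with rows $\mathbf iq,\mathbf jq,\mathbf kq$, where $q$ is a quaternion. It has dimension $4$, so the operator is onto. These rows are orthogonal and have length $|q|$, so all three singular values equal $|q|$. Thus (c) holds. By compactness of the unit sphere of $K$, it also holds for all nearby operators. Their nonzero null matrices have rank three, so they are reduced, and Theorem 2 gives validity.

For each plane $E\subset\mathbb R^3$, such an operator is injective on the $8$-dimensional space of matrices with columns in $E$. Hence it maps this space onto $\mathbb R^8$. So $\rho\le2$, and when $\rho(b)=2$, every plane $E$ is the column space of a solution of (1). The set $\{b:\rho(b)\le1\}$ has dimension at most $6$, so it has measure zero. $\Box$

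### 4.4 Proof of Proposition 2

Part (ii) is an analogue of the generic uniqueness known for polyhedral norms [19].

*Proof.* Suppose that (2) has two distinct solutions for some $b$, necessarily nonzero. By Lemma 4 they are $UC_0V^T$ and $UC_1V^T$ for a common certificate $Y$. Put $\Delta=C_1-C_0$. Then $N=U\Delta V^T$ is a nonzero element of $K$, and $\operatorname{trace}(\Delta)=\langle Y,N\rangle=0$.

(i) The range of $C=(C_0+C_1)/2$ contains that of $\Delta$, and $\Delta$ has a negative eigenvalue. So there is a largest $t>0$ for which $C+t\Delta$ is positive semidefinite, and for this $t$ its rank is smaller than that of $C$. By Lemma 4, $UCV^T$ and $U(C+t\Delta)V^T$ are solutions of (2) with different ranks.

(ii) We may assume $d<mn$. Let $q\ge2$ be the multiplicity of the singular value $1$ of $Y$. Such a $Y$ is specified by two $q$-dimensional singular spaces, an isometry between them, and a complementary block. The number of parameters is

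$$q(m-q)+q(n-q)+\tfrac12q(q-1)+(m-q)(n-q)=mn-\tfrac12q(q+1).$$

A symmetric traceless $\Delta$ of unit norm adds $\tfrac12q(q+1)-2$ parameters. Given $(Y,N)$, the $d$-dimensional subspaces that contain $Y$ and are orthogonal to $N$ have $(d-1)(mn-d-1)$ parameters. The total is $d(mn-d)-1$.

So the subspaces $K^\perp$ for which uniqueness ever fails lie in a semialgebraic subset of positive codimension in the Grassmannian. The corresponding operators form a set of measure zero. $\Box$

## 5 Conclusions

We have shown that replacement validity and exact recovery, when required for all data up to a given rank, are the same property for even coercive convex surrogates of rank. After reduction, the only exceptions are problems whose minimum rank never exceeds one, and eight measurements of a $3\times4$ or $4\times3$ matrix. Outside these cases, every lower bound for uniform recovery is also a lower bound for merely minimizing rank by such a surrogate. The result also explains the place of LRR: with the same two exceptions, its constraint type $AZB=C$ is the only one for which nuclear norm is always valid.

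Our classification concerns one real matrix variable, with $b$ ranging over all data of minimum rank at most $k$. It does not classify sums of ranks of several matrices. Nor does it settle, for non-generic operators, the weaker property that *some* minimizer of (2) solves (1). These two questions are left for future work.

## References

1. H. Zhang, Z. Lin, C. Zhang. A counterexample for the validity of using nuclear norm as a convex surrogate of rank. ECML PKDD, 2013. arXiv:1304.6233.
2. B. Recht, M. Fazel, P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52, 2010.
3. B. Recht, W. Xu, B. Hassibi. Necessary and sufficient conditions for success of the nuclear norm heuristic for rank minimization. arXiv:0809.1260.
4. S. Oymak, B. Hassibi. New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326.
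5. G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, Y. Ma. Robust recovery of subspace structures by low-rank representation. *IEEE Trans. Pattern Anal. Mach. Intell.* 35, 2013.
6. Y.-L. Yu, D. Schuurmans. Rank/norm regularization with closed-form solutions: application to subspace clustering. UAI, 2011. arXiv:1202.3772.
7. M. Mesbahi, G. P. Papavassilopoulos. On the rank minimization problem over a positive semidefinite linear matrix inequality. *IEEE Trans. Automat. Control* 42, 1997.
8. Y. Dai, H. Li. Rank minimization or nuclear-norm minimization: are we solving the right problem? DICTA, 2014.
9. T. Hoheisel, E. Paquette. Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization. arXiv:2205.08442.
10. Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.
11. Y.-B. Zhao. Equivalence and strong equivalence between sparsest and least $\ell_1$-norm nonnegative solutions of linear systems and their application. arXiv:1312.4163.
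12. J. Milnor, J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.
13. E. H. Spanier. *Algebraic Topology*. McGraw-Hill, 1966.
14. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
15. T. Heinosaari, L. Mazzarella, M. M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.* 318, 2013.
16. Z. Xu. The minimal measurement number for low-rank matrices recovery. arXiv:1505.07204.
17. M. Kashiwara, P. Schapira. *Sheaves on Manifolds*, Section 3.7. Springer, 1990.
18. R. Miyaoka. The linear isotropy group of $G_2/SO(4)$, the Hopf fibering and isoparametric hypersurfaces. *Osaka J. Math.* 30, 1993.
19. U. Schneider, P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. arXiv:2004.09106.
20. A. Borel. La cohomologie mod 2 de certains espaces homogènes. *Comment. Math. Helv.* 27, 1953.
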